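# A Short Proof of Local Strong Convexity for Maximum-Likelihood TDOA-Based Source Localization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit maximum-likelihood (ML) localization of one source from time-difference-of-arrival (TDOA) measurements. According to a theorem of Liu, Pun, and So, the Hessian of the ML objective at an optimal solution differs from its noiseless value by at most a multiple of the noise level, and is therefore positive definite for small noise. Their proof rests on a perturbation analysis of a closed-form estimator. We replace that analysis by one difference-of-squares identity and obtain explicit constants. We assume that the source is not at a sensor and that a geometric constant $\kappa$ is positive. The original statement omits the latter condition, but for sensors that affinely span a space of dimension at least two, its Hessian estimate is false whenever $\kappa=0$. For small noise and a nondegenerate closed-form initialization, we also deduce linear convergence of gradient descent with a small constant step size and of the Levenberg-Marquardt method with bounded damping.**

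## I. Introduction

Time-difference-of-arrival (TDOA) measurements make it possible to locate a source without knowing when it transmitted. The associated maximum-likelihood (ML) problem is non-convex. It is commonly handled by computing a closed-form estimate, such as that of Smith and Abel [2], and refining it by gradient descent (GD) or the Levenberg-Marquardt (LM) method [3]. Liu, Pun, and So [1] gave an explanation for the success of this practice. Their main result [1, Theorem 2] is a Hessian estimate, which shows that for small noise the objective is locally strongly convex at an optimal solution. Pun and So [4] later proved a time-of-arrival analogue. Zeng et al. [5] studied the TDOA objective as the number of measurements tends to infinity. For noiseless data, the question of when the source is uniquely determined goes back to Schmidt [6] and was settled in terms of quadrics of revolution by Boutin and Kemper [7].

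The difficult step in [1] is to show that a global minimizer lies near the source. Range differences are bounded, so the objective does not grow at infinity. The argument in [1], which is the only proof of the theorem that we know, compares both the source and the minimizer with the closed-form estimate. Each comparison needs a four-term error decomposition, perturbation bounds for the three coefficients of a quadratic equation, and a perturbation bound for one of its roots. The last two steps are only sketched there. This raises the question of whether the closed-form estimate is needed at all.

We show that it is not. First, we bound the distance from an arbitrary point to the source directly, using one identity and the triangle inequality. This gives the Hessian estimate of [1] with explicit constants, provided that the source is not at a sensor and a geometric constant $\kappa$ is positive. The whole proof is contained in Sections IV-A and IV-B and uses no result from the literature. Second, we show that the assumption on $\kappa$ loses nothing: in dimension at least two, with affinely spanning sensors as in [1], the estimate is false if $\kappa=0$.

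Several ingredients are known. Squaring and differencing range equations is classical [2], [6], [8]. The splitting of the Hessian into a Gauss-Newton term and a residual term is the one used in [1]. The cases in our necessity argument correspond to the quadrics in [7]. What shortens the proof is that we never solve for the unknown common offset of the ranges. It is enough that this offset is no larger than the displacement of the source.

Section II sets up the problem, and Section III recalls the solution methods. Section IV contains the proofs, Section V gives two examples, and Section VI concludes.

## II. Problem Formulation

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the operator norm. Let $a_1,\dots,a_m\in\mathbb R^n$, $m\ge2$, be the sensors, and let $x^\star\notin\{a_1,\dots,a_m\}$ be the source. Put

$$\tau_i(x)=\|x-a_i\|,\qquad h(x)=[\tau_1(x)\ \cdots\ \tau_m(x)]^T,\qquad r=h(x^\star),$$

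and let $\rho=\min_i r_i>0$ and $R=\max_i r_i$. The measurements are $d=Ur+\nu$, where $U=[-\mathbf 1\ \ I_{m-1}]$. The noise $\nu$ is modeled as a centered Gaussian vector with covariance $\sigma^2Q$, where $Q=UU^T$. An *ML estimate* is any global minimizer $\hat x$ of

$$f(x)=\tfrac12\,(d-Uh(x))^TQ^{-1}(d-Uh(x)).\tag{1}$$

The factor $\frac12$ matches the gradient and Hessian formulas of [1]. As in [1], we work on the event

$$\|Q^{-1/2}\nu\|\le3\sqrt m\,\sigma,\tag{2}$$

and we use nothing else about the noise.

Set $W=Q^{-1/2}U$. Since $WW^T=I_{m-1}$ and $W\mathbf 1=0$, we have $\|W\|=1$, and $W^TW$ is the orthogonal projection onto $\mathbf 1^\perp$. In this notation,

$$f(x)=\tfrac12\|e(x)\|^2,\qquad e(x)=W(h(x)-r)-Q^{-1/2}\nu.\tag{3}$$

When $x$ is not a sensor, let $u_i(x)=(x-a_i)/\tau_i(x)$, and let $V(x)$ be the Jacobian of $h$, whose rows are $u_i(x)^T$. Define

$$G(x)=V(x)^TW^TWV(x),\qquad \lambda=\lambda_{\min}(G(x^\star)).$$

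The matrix $G(x)$ is the one written $\Phi(x)^TQ^{-1}\Phi(x)$ in [1]. Since $\|V(x)\|\le\sqrt m$, we have $0\preceq G(x)\preceq mI$.

Finally, let $A$ be the matrix with rows $a_i^T$, and define

$$\kappa=\min\{\|W(Av+tr)\|:\ \|v\|=1,\ |t|\le1\}.\tag{4}$$

The kernel of $W$ is spanned by $\mathbf 1$. Hence $\kappa=0$ exactly when the sensors lie in a hyperplane (the case $t=0$), or

$$r_i+a_i^Tp\ \text{ is independent of } i\ \text{ for some } p \text{ with }\|p\|\ge1\tag{5}$$

(the case $t\ne0$, with $p=v/t$). For affinely spanning sensors and $n\ge2$, condition (5) places all sensors on a paraboloid, one sheet of a hyperboloid, or one nappe of a cone of revolution, with focus or apex $x^\star$; see [7, Section 2].

## III. Solution Methods and Initialization

This section is needed only for the algorithmic corollary and the comparison with [1]. The main proof does not use it.

### A. Iterative Methods

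The GD and LM updates are, respectively,

$$x^{k+1}=x^k-\alpha\nabla f(x^k),\qquad x^{k+1}=x^k-(G(x^k)+\mu_kI)^{-1}\nabla f(x^k),$$

with step size $\alpha>0$ and damping parameters $\mu_k\ge0$.

### B. Initialization

Translate so that $a_1=0$, and put $S=UA$. The estimator of [2] requires $S$ to have full column rank, which means that the sensors affinely span $\mathbb R^n$. Let

$$B=(S^TQ^{-1}S)^{-1}S^TQ^{-1},\qquad b=\tfrac12\big(\|a_i\|^2-d_i^2\big)_{i=2}^m,\qquad x(y)=B(b-yd).$$

Write $y^2-\|x(y)\|^2=q_2y^2+q_1y+q_0$. The initial point is

$$x^0=x(y_0),\qquad y_0=\frac{-q_1+\sqrt{q_1^2-4q_2q_0}}{2q_2}.$$

For noiseless data we have $Sx^\star=b-r_1d$, so $x(r_1)=x^\star$ and $r_1$ is a root of the quadratic. Call the initialization *regular* if, for noiseless data, $q_2\ne0$, the discriminant is positive, and $y_0=r_1$. The perturbation argument in [1] uses these properties implicitly.

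In [1], $y_0$ is described as the positive root, which corresponds to $q_2=1-\|Bd\|^2>0$. If this holds for noiseless data, the initialization is regular, because $q_0\le0$ and $r_1>0$. It also implies $\kappa>0$. Indeed, $W(Av+tr)=0$ gives $Sv+td=0$, so $v=-tBd$ and $\|v\|<1$ whenever $|t|\le1$.

## IV. Theoretical Analysis

In Sections IV-A to IV-C we assume $\kappa>0$ and use the constants

$$L=\frac{6\sqrt m\,R}{\kappa},\qquad N=\frac{4m}{\rho}.$$

### A. Estimation Error

Fix any $x\in\mathbb R^n$, and write $v=x-x^\star$, $s=\|v\|$, and $\tau_i=\tau_i(x)$. Split the change in the ranges as

$$h(x)-r=t\mathbf 1+z,\qquad z\perp\mathbf 1,$$

so that $\|z\|=\|W(h(x)-r)\|$. The triangle inequality gives $|\tau_i-r_i|\le s$ for each $i$, and hence $|t|\le s$ for the mean of these differences. Now

$$z_i(\tau_i+r_i+t)=\tau_i^2-(r_i+t)^2=\big(\|x\|^2-\|x^\star\|^2-t^2\big)-2(a_i^Tv+tr_i).\tag{6}$$

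Regard (6) as an identity between vectors in $\mathbb R^m$. The left side has norm at most $2(R+s)\|z\|$. The first term on the right does not depend on $i$, so $W$ annihilates it. Applying $W$ and using (4), we get

$$\kappa s\le\|W(Av+tr)\|\le(R+s)\,\|W(h(x)-r)\|.\tag{7}$$

Suppose now that (2) holds and $f(x)\le f(x^\star)$. By (3),

$$\|e(x)\|\le3\sqrt m\,\sigma,\qquad\text{and so}\qquad\|W(h(x)-r)\|\le6\sqrt m\,\sigma.\tag{8}$$

Then (7) gives $Rs/(R+s)\le L\sigma$. Since $\min\{s,R\}\le2Rs/(R+s)$, we have proved the following.

**Theorem 1:** *Suppose that $\kappa>0$ and (2) holds. Every $x$ with $f(x)\le f(x^\star)$ satisfies*

$$\min\{\|x-x^\star\|,R\}\le2L\sigma.$$

*In particular, if $2L\sigma<R$, then this sublevel set is compact, so an ML estimate exists, and every ML estimate satisfies $\|\hat x-x^\star\|\le2L\sigma$.*

### B. Local Strong Convexity

Keep the notation above, and suppose that $x$ is not a sensor. Differentiating (3) twice gives

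$$\nabla^2f(x)=G(x)+E(x),\qquad E(x)=\sum_{i=1}^m\frac{[W^Te(x)]_i}{\tau_i}\big(I-u_i(x)u_i(x)^T\big).$$

By the Cauchy-Schwarz inequality,

$$\|E(x)\|\le\frac{\sqrt m}{\min_i\tau_i}\,\|e(x)\|.\tag{9}$$

To control $G$, note that

$$r_i\big(u_i(x)-u_i(x^\star)\big)=v+(r_i-\tau_i)u_i(x).$$

The right side has norm at most $2s$, and the left side has norm at most $2R$. Thus every row of $V(x)-V(x^\star)$ has norm at most $(2/\rho)\min\{s,R\}$, and

$$\|G(x)-G(x^\star)\|\le2\sqrt m\,\|V(x)-V(x^\star)\|\le N\min\{s,R\}.\tag{10}$$

The minimum in (10) is exactly the quantity bounded in Theorem 1. This yields the main theorem of [1].

**Theorem 2:** *Suppose that $\kappa>0$ and (2) holds.*

*(a) For every $\sigma>0$, every ML estimate $\hat x$ that is not a sensor, and every $M\ge\sqrt m/\min_i\|\hat x-a_i\|$,*

$$\|\nabla^2f(\hat x)-G(x^\star)\|\le(3M\sqrt m+2NL)\,\sigma.\tag{11}$$

*(b) We have $\lambda\ge\kappa^2/R^2>0$. Take $M=2\sqrt m/\rho$, and suppose that*

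$$\sigma<\frac{\lambda}{3M\sqrt m+2NL}.\tag{12}$$

*Then an ML estimate exists. Every ML estimate $\hat x$ is distinct from the sensors, satisfies (11) with this $M$, and has $\nabla^2f(\hat x)\succ0$. Hence $f$ is strongly convex on a neighborhood of $\hat x$.*

*Proof:* By (8) and (9), $\|E(\hat x)\|\le3M\sqrt m\,\sigma$. By (10) and Theorem 1, $\|G(\hat x)-G(x^\star)\|\le2NL\sigma$. Adding these bounds proves (a).

For (b), apply (7) to $x=x^\star+sw$ with $\|w\|=1$, divide by $s$, and let $s\downarrow0$. This gives $\kappa\le R\|WV(x^\star)w\|$, so $\lambda\ge\kappa^2/R^2$. Since $\lambda\le m$, condition (12) implies $2L\sigma<m/N=\rho/4$. By Theorem 1, ML estimates exist and lie within $\rho/4$ of $x^\star$. Their distance from every sensor therefore exceeds $\rho/2$, so (a) applies with $M=2\sqrt m/\rho$. By (12), the right side of (11) is less than $\lambda$, and thus $\nabla^2f(\hat x)\succ0$. The last assertion follows from continuity of the Hessian. ∎

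This completes the main proof. In part (a), as in [1], $M$ reflects the distance from $\hat x$ to the sensors. In part (b), all constants depend only on the sensors and the source.

The restriction $2L\sigma<R$ in the last sentence of Theorem 1 is absent from [1, Corollary 1], but some such restriction is necessary. Any point $x$, however distant, is an ML estimate for the noise $\nu=U(h(x)-r)$, and this noise is bounded uniformly in $x$.

### C. Algorithmic Implications

The same inequalities control the Hessian on a whole ball, which gives convergence of the methods in Section III.

**Corollary 1:** *Suppose that $\kappa>0$ and the initialization is regular. There are $L_0,\sigma_0>0$, depending only on the sensors and the source, with the following property. If $\sigma\le\sigma_0$ and (2) holds, then $\|x^0-x^\star\|\le L_0\sigma$ and the ML estimate $\hat x$ is unique. Moreover, when started at $x^0$, both GD with $0<\alpha\le1/(2m)$ and LM with bounded $\mu_k\ge0$ converge linearly to $\hat x$.*

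*Proof:* By regularity, $x^0$ is a smooth function of $d$ near $Ur$, where it takes the value $x^\star$. Since $\|Q\|=m$, condition (2) gives $\|\nu\|\le3m\sigma$. The mean value inequality now supplies $L_0$ for small $\sigma$.

Let $\delta=\lambda\rho/(60m)\le\rho/60$. Choose $\sigma_0\le\delta$ so small that it also satisfies (12) and $\max\{2L,L_0\}\sigma_0\le\delta/3$. If $\|x-x^\star\|\le\delta$, then $\min_i\tau_i\ge\rho/2$ and $\|e(x)\|\le4\sqrt m\,\delta$. By (9) and (10),

$$\|G(x)-G(x^\star)\|+\|E(x)\|\le12m\delta/\rho=\lambda/5.$$

Thus $f$ is strongly convex on this ball. The ball contains all ML estimates, so $\hat x$ is unique.

The ball of radius $2\delta/3$ about $\hat x$ contains $x^0$ and lies inside the first ball. For $x^k$ in it, $\nabla f(x^k)=H(x^k-\hat x)$, where $H$ is the average of $\nabla^2f$ on the segment from $\hat x$ to $x^k$. In particular, $\|H-G(x^\star)\|\le\lambda/5$. One step of GD or LM multiplies $x^k-\hat x$ by, respectively,

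$$I-\alpha H\qquad\text{or}\qquad(G(x^k)+\mu_kI)^{-1}(G(x^k)+\mu_kI-H).$$

These matrices have norms at most $1-4\alpha\lambda/5$ and $(\mu_k+2\lambda/5)/(\mu_k+4\lambda/5)$. Both bounds are less than one, uniformly in $k$. Hence the iterates stay in the smaller ball and converge linearly. ∎

Corollary 1 claims less than [1, Corollary 2], which asserts convergence under the threshold of the main theorem alone and a quadratic rate for LM. We prove neither assertion. Regarding the rate, the LM map with fixed damping $\mu$ has derivative $(G(\hat x)+\mu I)^{-1}(\mu I-E(\hat x))$ at $\hat x$, and this vanishes only if $E(\hat x)=\mu I$.

### D. Necessity of the Geometric Condition

We now check that the assumption $\kappa>0$ does not weaken the theorem of [1]. The hypothesis $G(x^\star)\neq0$ below is automatic for $n\ge2$. Indeed, $G(x^\star)=0$ forces all $u_i(x^\star)$ to coincide, and then the sensors are collinear.

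**Proposition 1:** *Suppose that the sensors affinely span $\mathbb R^n$, $G(x^\star)\ne0$, and $\kappa=0$. Then there are positive $\sigma_k\to0$, noise vectors satisfying (2) with $\sigma=\sigma_k$, and corresponding objectives $f_k$ with ML estimates $\hat x_k$ bounded away from the sensors, such that*

$$\frac{\|\nabla^2f_k(\hat x_k)-G(x^\star)\|}{\sigma_k}\to\infty\qquad\text{and}\qquad\frac{\|\hat x_k-x^\star\|}{\sigma_k}\to\infty.$$

*Proof:* For a point $x$ that is not a sensor, put

$$\eta(x)=\|W(h(x)-r)\|,\qquad\Delta(x)=\|G(x)-G(x^\star)\|\le m.$$

The noise $\nu=U(h(x)-r)$ has $\|Q^{-1/2}\nu\|=\eta(x)$ and gives $e(x)=0$. It therefore makes $x$ an ML estimate with Hessian $G(x)$. It suffices to find points $\hat x_k$, bounded away from the sensors, with $\Delta(\hat x_k)>0$ and $\eta(\hat x_k)/\Delta(\hat x_k)\to0$. The choice $\sigma_k=\eta(\hat x_k)+\Delta(\hat x_k)/k$ then gives the first limit. The second follows from (10), whose proof did not use $\kappa>0$.

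Take $p$ as in (5). Then $\beta=(x^\star-a_i)^Tp-r_i$ is independent of $i$, and $\gamma=\|p\|^2-1\ge0$. On the line $x_\theta=x^\star+\theta p$,

$$\tau_i(x_\theta)^2=(r_i+\theta)^2+2\beta\theta+\gamma\theta^2.\tag{13}$$

By the law of cosines,

$$\operatorname{tr}G(x)=\frac1m\sum_{i<j}\|u_i(x)-u_j(x)\|^2=\frac1m\sum_{i<j}\frac{\|a_i-a_j\|^2-(\tau_i-\tau_j)^2}{\tau_i\tau_j}.$$

Let $T(\theta)$ be the last expression with each $\tau_i$ replaced by $r_i+\theta$. Its numerators are nonnegative constants, and they are not all zero because $T(0)=\operatorname{tr}G(x^\star)>0$. Hence $T'(\theta)<0$ for $\theta>-\rho$.

*Case 1: $\gamma=0$.* Let $\theta\to+\infty$. By (13), $\tau_i(x_\theta)-r_i-\theta\to\beta$ for every $i$, so $\eta(x_\theta)\to0$. Also $u_i(x_\theta)\to p$ for every $i$, so $G(x_\theta)\to0$ and $\Delta(x_\theta)\to\|G(x^\star)\|>0$.

*Case 2: $\gamma>0$ and $\beta=0$.* Let $\theta\downarrow0$. By (13), $\tau_i(x_\theta)=r_i+\theta+O(\theta^2)$. Thus $\eta(x_\theta)=O(\theta^2)$, whereas

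$$n\Delta(x_\theta)\ge|\operatorname{tr}G(x_\theta)-T(0)|=|T'(0)|\,\theta+O(\theta^2).$$

*Case 3: $\gamma>0$ and $\beta\ne0$.* Take $\theta=-2\beta/\gamma\ne0$, so that $\tau_i(x_\theta)=|r_i+\theta|$. If $r_i+\theta\le0$ for some $i$, then $\tau_i(x_\theta)+r_i=|\theta|<\|x_\theta-x^\star\|$, contrary to the triangle inequality. Hence $\theta>-\rho$ and $h(x_\theta)=r+\theta\mathbf 1$. It follows that $\eta(x_\theta)=0$ and $\operatorname{tr}G(x_\theta)=T(\theta)\ne T(0)$, so the constant sequence $\hat x_k=x_\theta$ works. ∎

## V. Examples

**Example 1.** The simulations in [1] use eight sensors, placed at the corners and edge midpoints of $[-40,40]^2$. These sensors are not collinear. If $\kappa$ were zero, (5) would make $r_i$ an affine function of $a_i$. However, the distance from $x^\star$ is strictly convex along every line that misses $x^\star$. The lines through the left and right edges each contain three sensors, and at least one of these lines misses $x^\star$. Hence $\kappa>0$, and Theorem 2 applies to every source that is not a sensor, whether inside or outside the square.

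**Example 2.** Take $a_1=(1,0)$, $a_2=(2,3)$, $a_3=(2,-3)$, and $x^\star=(2,0)$. The ranges are $(1,3,3)$ from $x^\star$ and $(3,5,5)$ from $x'=(-2,0)$. For $\nu=0$, which satisfies (2) for every $\sigma>0$, both points are ML estimates. Direct computation gives

$$G(x^\star)=\operatorname{diag}\big(\tfrac23,\,2\big),\qquad\nabla^2f(x')=\operatorname{diag}\big(\tfrac2{75},\,\tfrac{18}{25}\big).$$

Thus (11) fails at $x'$ for small $\sigma$, whatever the constants. The quadratic of Section III-B is $-3(y-1)(y-3)$, and $y_0=1=r_1$. So even a regular initialization cannot take the place of the condition $\kappa>0$.

## VI. Conclusion

We derived the local strong convexity theorem of [1] from the identity (6) and two elementary bounds on the terms of the Hessian, without an auxiliary estimator. The proof gives explicit constants whenever the source is not a sensor and $\kappa>0$. For affinely spanning sensors in dimension at least two, the condition $\kappa>0$ is also necessary for the Hessian estimate.
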